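\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\conv}{\operatorname{conv}}

\title{Pair and Cancel: A Short Proof of the\\ Partial-Coverage Decision Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training on edited data removes a classifier's \emph{shortcuts} only where the
edits reach. In a stylized linear model, \citet{alavi2026peel} showed that the
core feature and the remaining shortcuts then decide by an additive vote, both
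for population logistic regression and for the max-margin classifier.

We give a shorter route to this theorem, with all its clauses, and invoke no
outside result. The main device is to pair each sign pattern with its negation.
In the logistic regime, the first-order contributions of the two patterns
cancel, so one tangent-line inequality gives optimality and uniqueness together.
For the sample-size clause, pairing the last training pattern with its negation
gives the failure bound $2^{|K|}(3/4)^n$ by direct induction, where $K$ is the
set of covered shortcuts. This replaces hyperplane separation, Wendel's theorem,
a correction for degenerate samples, and a binomial tail estimate.
\end{abstract}

\section{Introduction}

A classifier can fit its training data through \emph{shortcuts}, features whose
link to the label does not survive deployment \citep{geirhos2020shortcut}. One
remedy is to randomize a shortcut by editing the inputs. With several shortcuts
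present, removing one can increase the damage done by another, which
\citet{li2023whac} call the \emph{Whac-a-Mole} effect.
\citet[Theorem~1]{alavi2026peel} explains the effect by computing the trained
linear classifier for every set of randomized shortcuts. That paper's results on
worst-group accuracy, sufficient coverage and discovery order rest on this
theorem.

The original proof is the only one we know, and two parts of it use more than
they need. First, \textbf{the logistic minimizer is found indirectly}. The proof
computes the Bayes posterior and appeals to properness of the logarithmic score.
For uniqueness it then computes a second-moment matrix and shows that it is
positive definite. Second, \textbf{the sample-size clause is imported} from the
theorem of \citet{wendel1962problem}. That theorem assumes general position,
which random sign patterns need not have. The extension to degenerate samples is
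asserted without proof, and the literature supplies it by a perturbation argument
\citep{kabluchko2017convex,tikhomirov2023probability}.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=*,itemsep=1pt,topsep=2pt]
\item \textbf{One inequality per regime} (Appendices~\ref{app:log}
and~\ref{app:mm}). We compare the claimed solution directly with an arbitrary
competitor. In the logistic regime the comparison closes because opposite
patterns cancel. No scoring-rule theorem, moment matrix or separate uniqueness
proof is needed.
\item \textbf{Sample size without Wendel's theorem} (Lemma~\ref{lem:hull}). A
one-paragraph induction gives the exponential bound itself. It treats repeated
and linearly dependent patterns like any others.
\item \textbf{False accepts by substitution} (Corollary~\ref{cor:false}). The
same two inequalities prove the validator-error theorem of
\citet{alavi2026peel}.
\end{itemize}

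\section{Setup: Signed Inputs, Coverage, and Salience}

\paragraph{Data.} We use the model of \citet{alavi2026peel}. An example has a
uniform label $Y\in\{\pm1\}$ and an input $X\in\R^{1+k}$, which we describe
through the \emph{signed input}
\[
V=YX=(aZ_c,\;b_1Z_1,\dots,b_kZ_k),\qquad a,b_j>0 .
\]
The first coordinate is the \emph{core} and the others are \emph{shortcuts}.
Given either label, $Z_c,Z_1,\dots,Z_k$ are independent signs that equal $+1$
with probabilities $p,\rho_1,\dots,\rho_k$. A weight vector $w$ is correct on an
example if and only if (iff) $w^\top V>0$, so ties are errors.

\paragraph{Coverage.} Edits act on a \emph{covered set} $K\subseteq[k]$, and we
write $U=[k]\setminus K$. In the training data, the signs $Z_j$ with $j\in K$
are replaced by independent uniform signs. We list coordinates in the order core,
$K$, $U$, and put $b_U=(b_j)_{j\in U}$.

\paragraph{Regimes.} In the \emph{logistic regime}, $p,\rho_j\in(\frac12,1)$,
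and training minimizes the population risk on edited data,
\[
L(w)=\E\,\ell(w^\top V),\qquad \ell(t)=\log(1+e^{-t}).
\]
In the \emph{max-margin regime}, $p=1$ and $\rho_j=1$ for $j\in U$. A sample of
size $n\ge1$ then has signed inputs
\[
v_i=(a,\;\xi_i,\;b_U),\qquad \xi_i=(b_jz_{ij})_{j\in K},
\]
where $z_i\in\{\pm1\}^K$ is the \emph{pattern} of example $i$. The max-margin
direction maximizes $\min_i w^\top v_i$ among vectors $w$ of a fixed positive
Euclidean length.

\paragraph{Flip groups and salience.} For $F\subseteq[k]$, the \emph{flip group}
$G_F$ is defined by $Z_c=1$, $Z_j=-1$ on $F$, and $Z_j=1$ off $F$. Let
$\lambda(r)=\log\frac{r}{1-r}$, with inverse $\sigma$. The \emph{saliences} are
$s_c=\lambda(p)$ and $s_j=\lambda(\rho_j)$ in the logistic regime, and $s_c=a^2$
and $s_j=b_j^2$ in the max-margin regime. Set
\[
M_K(F)=s_c+\sum_{j\in U\setminus F}s_j-\sum_{j\in U\cap F}s_j .
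\]

\section{Theory}

This section states the results and explains the argument. Complete proofs are
in Appendix~\ref{app:proofs}.

\subsection{The decision rule under partial coverage}

\begin{theorem}[Additive decision rule; {\citealp[Theorem~1]{alavi2026peel}}]
\label{thm:main}
Fix any covered set $K$.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt,topsep=2pt]
\item \emph{Logistic regime.} The only minimizer of $L$ is
$\theta=\big(\lambda(p)/a,\;0_K,\;(\lambda(\rho_j)/b_j)_{j\in U}\big)$.
\item \emph{Max-margin regime.} If $0\in\conv\{\xi_1,\dots,\xi_n\}$, in
particular if two patterns are opposite, the only max-margin direction is that of
$\theta=(a,\,0_K,\,b_U)$.
\item \emph{Sample size.} For independent uniform patterns, the hypothesis of
(ii) fails with probability at most $2^{|K|}(3/4)^n$. This is at most $0.9^n$
when $n\ge4|K|$.
\end{enumerate}
In (i) and in (ii), $\theta$ ignores the covered coordinates, and it is correct
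on a point of $G_F$ iff $M_K(F)>0$.
\end{theorem}

The original statement includes (iii) within (ii), as a high-probability claim
for $n\gtrsim4|K|$. We have made the bound explicit.

For (i) and (ii), move from $\theta$ to a competitor $\theta+h$. The margin of a
signed input $v$ changes by $h^\top v$, and we sum these changes with nonnegative
weights. In (i), the slope of the loss supplies the weights. They are equal at
$v$ and $-v$, so the sum is zero, and the curvature of the loss makes the
competitor strictly worse. In (ii), the hypothesis supplies the weights, and the
sum is negative for every competitor of the same length as $\theta$.

For (iii), reveal $\xi_n$ up to sign. If the line it spans meets the convex hull
of the earlier points, one of the two signs brings the origin into the hull.
Whether the line meets that hull is the same question in one dimension fewer.

\subsection{Validator error}

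A \emph{false accept} is a training example whose core sign was reversed by a
faulty edit while its label was retained.

\begin{corollary}[False accepts; {\citealp[Theorem~4]{alavi2026peel}}]
\label{cor:false}
Allow false accepts in the training data.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt,topsep=2pt]
\item \emph{Logistic regime.} If they occur at rate $\delta$, independently of
everything else, Theorem~\ref{thm:main}(i) holds with $p$ replaced by
$p_\delta=p-\delta(2p-1)$. With $R_U=\sum_{j\in U}\lambda(\rho_j)$, the minimizer
is correct on every flip group iff
\[
\delta<\delta^\star=\frac{p-\sigma(R_U)}{2p-1}.
\]
This tolerance grows with $K$, and it is positive iff $\lambda(p)>R_U$.
\item \emph{Max-margin regime.} Let some false accept and some genuine example
have opposite patterns. If $U\ne\emptyset$, the only max-margin direction is that
of $(0,0_K,b_U)$, which errs on all of $G_U$. If $U=\emptyset$, no $w$ is correct
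on the whole sample.
\end{enumerate}
\end{corollary}

\section{Related Work}

\paragraph{Shortcuts in linear models.} Theorem~\ref{thm:main} and
Corollary~\ref{cor:false} are due to \citet{alavi2026peel}. The max-margin regime
is motivated by the implicit bias of gradient descent
\citep{soudry2018implicit}, which plays no part in the proofs.
\citet{li2026separating} studies ridge-logistic regression with two binary
features, and \citet{alavi2027certified} studies least squares with two Gaussian
features.

\paragraph{Log-odds and dual weights.} Log-odds are the classical optimal weights
for independent voters \citep{nitzan1982optimal,berend2015finite}. Our identity
\eqref{eq:odds} is the likelihood-ratio calculation behind that fact and behind
Lemma~7 of \citet{alavi2026peel}. Certifying an optimum by weights on the
examples is standard for logistic regression \citep{collins2002logistic} and for
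maximum margins \citep{bennett2000duality}. The averaging step in
Appendix~\ref{app:mm} is the one in \citet{alavi2026peel}. It was already short,
and we only replace the equality analysis of Cauchy--Schwarz by the expansion of
a square.

\paragraph{The origin in a random convex hull.} \citet{wendel1962problem} and
\citet{cover1965geometrical} obtain exact formulas in general position from
Schl\"afli's count of the regions cut out by hyperplanes.
\citet{kabluchko2026absorption} reprove Wendel's formula by deforming the
configuration. \citet[Proposition~2.1]{tikhomirov2023probability} records the
one-sided bound without general position, obtained from Wendel's formula by
approximation (cf.\ \citealp{kabluchko2017convex}). The statement of
Lemma~\ref{lem:hull} therefore follows from known results, and its recursion is
the dual form of Schl\"afli's. The saving comes from running that recursion on
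the hull itself, as an inequality, with the final bound as induction hypothesis.

\section{Discussion}

Table~\ref{tab:compare} lists what each route requires. The largest reduction is
in (iii). An exact count needs general position, which must then be removed, and
the resulting binomial sum must still be estimated. An upper bound needs none of
these steps. The proof also isolates the assumptions: (i) uses independence only
through the odds identity \eqref{eq:odds}, and (iii) uses uniformity of the
patterns only through their symmetry.

\begin{table}[ht]
\centering\small
\caption{Ingredients of a complete proof of Theorem~\ref{thm:main}.}
\label{tab:compare}
\begin{tabular}{lp{0.47\textwidth}p{0.35\textwidth}}
\toprule
Part & Route of \citet{alavi2026peel} & This paper\\
\midrule
(i) & Bayes posterior; properness of the log score; strict convexity of the risk
through a positive definite moment matrix & odds identity; one tangent-line
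inequality\\[3pt]
(ii) & averaging; Cauchy--Schwarz and its equality case & averaging; expanding a
square\\[3pt]
(iii) & hyperplane separation; Wendel's theorem; removal of general position;
binomial tail estimate & one induction\\
\bottomrule
\end{tabular}
\end{table}

\subsection*{AI use statement}
An artificial intelligence (AI) system produced the proofs and the text. No claim
depends on a numerical experiment.

\begin{thebibliography}{99}
\small
\bibitem[Alavi(2026)]{alavi2026peel}
A.~Alavi. Peel, don't whack: Partial coverage, imperfect validators, and
intervention-based shortcut mitigation. arXiv:2611.28701, 2026.

\bibitem[Alavi(2027)]{alavi2027certified}
A.~Alavi. Certified edits: Automatic shortcut edits with a per-class label test.
arXiv:2612.42317, 2027.

\bibitem[Bennett and Bredensteiner(2000)]{bennett2000duality}
K.~P. Bennett and E.~J. Bredensteiner. Duality and geometry in SVM classifiers.
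In \emph{ICML}, 2000.

\bibitem[Berend and Kontorovich(2015)]{berend2015finite}
D.~Berend and A.~Kontorovich. A finite sample analysis of the naive Bayes
classifier. \emph{Journal of Machine Learning Research}, 16:1519--1545, 2015.

\bibitem[Collins et~al.(2002)]{collins2002logistic}
M.~Collins, R.~E. Schapire, and Y.~Singer. Logistic regression, AdaBoost and
Bregman distances. \emph{Machine Learning}, 48:253--285, 2002.

\bibitem[Cover(1965)]{cover1965geometrical}
T.~M. Cover. Geometrical and statistical properties of systems of linear
inequalities with applications in pattern recognition. \emph{IEEE Transactions on
Electronic Computers}, EC-14:326--334, 1965.

\bibitem[Geirhos et~al.(2020)]{geirhos2020shortcut}
R.~Geirhos, J.-H. Jacobsen, C.~Michaelis, R.~Zemel, W.~Brendel, M.~Bethge, and
F.~A. Wichmann. Shortcut learning in deep neural networks. \emph{Nature Machine
Intelligence}, 2:665--673, 2020.

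\bibitem[Kabluchko and Tarasov(2026)]{kabluchko2026absorption}
Z.~Kabluchko and A.~Tarasov. Absorption probabilities for random convex hulls:
Distribution-freeness via the wall-crossing method. arXiv:2608.16752, 2026.

\bibitem[Kabluchko et~al.(2017)]{kabluchko2017convex}
Z.~Kabluchko, V.~Vysotsky, and D.~Zaporozhets. Convex hulls of random walks,
hyperplane arrangements, and Weyl chambers. \emph{Geometric and Functional
Analysis}, 27, 2017. arXiv:1510.04073.

\bibitem[Li(2026)]{li2026separating}
H.~Li. Separating shortcut transition from cross-family OOD failure in a minimal
model. arXiv:2605.12945, 2026.

\bibitem[Li et~al.(2023)]{li2023whac}
Z.~Li, I.~Evtimov, A.~Gordo, C.~Hazirbas, T.~Hassner, C.~Canton Ferrer, C.~Xu,
and M.~Ibrahim. A Whac-a-Mole dilemma: Shortcuts come in multiples where
mitigating one amplifies others. In \emph{CVPR}, 2023.

\bibitem[Nitzan and Paroush(1982)]{nitzan1982optimal}
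S.~Nitzan and J.~Paroush. Optimal decision rules in uncertain dichotomous choice
situations. \emph{International Economic Review}, 23:289--297, 1982.

\bibitem[Soudry et~al.(2018)]{soudry2018implicit}
D.~Soudry, E.~Hoffer, M.~S. Nacson, S.~Gunasekar, and N.~Srebro. The implicit
bias of gradient descent on separable data. \emph{Journal of Machine Learning
Research}, 19(70):1--57, 2018.

\bibitem[Tikhomirov(2023)]{tikhomirov2023probability}
K.~Tikhomirov. On the probability that convex hull of random points contains the
origin. arXiv:2304.13133, 2023.

\bibitem[Wendel(1962)]{wendel1962problem}
J.~G. Wendel. A problem in geometric probability. \emph{Mathematica
Scandinavica}, 11:109--111, 1962.
\end{thebibliography}

\clearpage
\appendix
\section{Proofs}
\label{app:proofs}

The last sentence of Theorem~\ref{thm:main} can be read off from $\theta$. In
both regimes $\theta_K=0$, $\theta_ca=s_c$, and $\theta_jb_j=s_j$ for $j\in U$,
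so $\theta^\top V=M_K(F)$ on $G_F$. It remains to prove (i)--(iii).

\subsection{Proof of Theorem~\ref{thm:main}(i) (logistic regime)}
\label{app:log}

\begin{proof}
Let $P(v)>0$ be the training probability of
$v\in\{\pm a\}\times\prod_j\{\pm b_j\}$. By the definition of $\theta$, each
coordinate $f$ satisfies $e^{\theta_fv_f}=\P(V_f=v_f)/\P(V_f=-v_f)$, with both
sides equal to $1$ if $f\in K$. Multiplying over the independent coordinates gives
\begin{equation}
e^{\theta^\top v}=\frac{P(v)}{P(-v)} .
\label{eq:odds}
\end{equation}
The strictly convex function $\ell$ lies above its tangents, and
$\ell'(t)=-1/(1+e^t)$. Hence, for every $h\ne0$,
\[
L(\theta+h)-L(\theta)
\;>\;-\sum_v\frac{P(v)}{1+e^{\theta^\top v}}\;h^\top v
\;=\;-\sum_v\frac{P(v)P(-v)}{P(v)+P(-v)}\;h^\top v
\;=\;0 .
\]
The inequality is strict because $h^\top v\ne0$ when the signs of $v$ match those
of $h$. The last sum vanishes because the terms for $v$ and $-v$ cancel.
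\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(ii) (max-margin regime)}
\label{app:mm}

\begin{proof}
Since $v_i=\theta+(0,\xi_i,0)$ and $0\in\conv\{\xi_i\}$,
\begin{equation}
\theta^\top v_i=\|\theta\|^2>0\ \text{ for all } i,
\qquad\text{and}\qquad \theta\in\conv\{v_i\}.
\label{eq:hull}
\end{equation}
Let $h\ne0$ and $\|\theta+h\|=\|\theta\|$, that is,
$h^\top\theta=-\frac12\|h\|^2$. A minimum is at most any weighted average, so
\[
\min_i\,(\theta+h)^\top v_i\;\le\;(\theta+h)^\top\theta
\;=\;\|\theta\|^2-\tfrac12\|h\|^2\;<\;\min_i\,\theta^\top v_i . \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(iii) (sample size)}

Apply the following lemma with $d=|K|$. If $n\ge4d$, its bound is at most
$(2^{1/4}\cdot\frac34)^n\le0.9^n$.

\begin{lemma}
\label{lem:hull}
Let $\xi_1,\dots,\xi_n$, $n\ge1$, be independent, finitely supported random
vectors in a Euclidean space of dimension $d\ge0$, each with the same law as its
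negation. Then $\P(0\notin\conv\{\xi_1,\dots,\xi_n\})\le2^d(3/4)^n$.
\end{lemma}

\begin{proof}
Call the event \emph{failure}, and use induction on $n$. If $d=0$, failure is
impossible, and if $n=1\le d$, the bound exceeds $1$. So let $n\ge2$ and $d\ge1$.
Condition on the unordered pair $\{\xi_n,-\xi_n\}=\{u,-u\}$. We may assume
$u\ne0$, as otherwise failure is impossible. Now $\xi_n=\pm u$ by a fair coin
that is independent of $C=\conv\{\xi_1,\dots,\xi_{n-1}\}$.

If $0\in C$, neither sign fails. If $C$ contains a point $tu$ of the line $\R u$,
at most one sign fails, because $0$ lies between $tu$ and one of $\pm u$. Therefore
\[
\P(\text{failure}\mid C)\;\le\;
\tfrac12\,\1[0\notin C]+\tfrac12\,\1[C\cap\R u=\emptyset].
\]
The event $C\cap\R u=\emptyset$ is failure for the orthogonal projections of
$\xi_1,\dots,\xi_{n-1}$ onto $u^\perp$, which satisfy the hypotheses in dimension
$d-1$. Taking expectations and applying the induction hypothesis to both terms,
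\[
\P(\text{failure})\;\le\;\tfrac12\big(2^d+2^{d-1}\big)(3/4)^{n-1}
\;=\;2^d(3/4)^n . \qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}[Wendel's bound]
The same induction gives the sharper expression quoted in the appendix of
\citet{alavi2026peel}, namely $B(n,d)=2^{1-n}\sum_{0\le j<d}\binom{n-1}{j}$.
Indeed, $B(n,0)=0$, $B(1,d)=1$ for $d\ge1$, and Pascal's rule gives
$B(n,d)=\frac12B(n-1,d)+\frac12B(n-1,d-1)$.
\end{remark}

\subsection{Proof of Corollary~\ref{cor:false}}

\begin{proof}
(i) The signs remain independent, and the core sign equals $+1$ with probability
$p_\delta\in(0,1)$. Appendix~\ref{app:log} only requires probabilities in
$(0,1)$, so it applies with $p_\delta$ in place of $p$. The smallest margin over
the flip groups is $\lambda(p_\delta)-R_U$, attained on $G_U$. It is positive iff
$p_\delta>\sigma(R_U)$, that is, iff $\delta<\delta^\star$. Covering a further
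shortcut lowers $R_U$ and so raises $\delta^\star$. Finally, $\delta^\star>0$ iff
$p>\sigma(R_U)$ iff $\lambda(p)>R_U$.

(ii) Every signed input now has the form $(\pm a,\xi_i,b_U)$. The two given
examples are $(-a,\xi,b_U)$ and $(a,-\xi,b_U)$, with midpoint
$\theta=(0,0_K,b_U)$. If $U\ne\emptyset$, this $\theta$ satisfies
\eqref{eq:hull}, which is all that Appendix~\ref{app:mm} uses. Its margin on
$G_U$ is $-\|b_U\|^2<0$. If $U=\emptyset$, the two signed inputs are opposite, so
no $w$ is correct on both.
\end{proof}

\end{document}
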